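\documentclass[a4paper,12pt]{article}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\rad}{\mathfrak{R}}
\newcommand{\Var}{\mathrm{Var}}
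\newcommand{\fat}{\mathrm{fat}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bfseries #1.}}

\title{\bf The Optimal Transfer Risk of Conditional Meta-Learning
and the Regularizer that Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Conditional meta-learning adapts a within-task algorithm to side
information about the task. Its benefit has been measured by a variance, which
bounds the risk of one algorithm, biased regularization. We determine what the
best algorithm can achieve. For every joint law of side information and target
vectors, the minimax excess risk over convex tasks with sub-Gaussian noise and
$n$ samples is $\W/\sqrt n$, up to universal constants. Here $\W$ is the value of
an optimal transport problem between a Gaussian vector and the target, given the
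side information. A convex regularizer, obtained from the Brenier potential of
this problem, attains the optimum, even when the targets form clusters or curves.
We then give a meta-algorithm that competes with the best member of any class of
conditional convex regularizers of bounded range, at a cost proportional to the
Rademacher complexity of the class divided by $\sqrt n$. For every class of bias
functions, this complexity term is necessary up to one logarithm.
\end{abstract}

\section{Introduction}

A meta-learner uses tasks drawn from an environment to choose an algorithm for
future tasks \cite{baxter}. The choice is often a single vector, which serves as
the center of a regularizer or as the starting point of gradient descent
\cite{finn,denevi19,khodak}. Heterogeneous environments need more than one vector.
This has led to methods that cluster the tasks \cite{jacob}, learn a
representation \cite{argyriou,maurer}, or let the vector depend on the task
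\cite{vuorio,wang}. Denevi, Pontil and Ciliberto \cite{source} analyzed the last
approach. They map side information $s$ to a bias $\tau(s)$ and bound the excess
risk by a multiple of $\Var_\rho(\tau)/\sqrt n$, where $\Var_\rho(\tau)^2$ is the
mean squared distance from $\tau(s)$ to the target vector of the task. They learn
a linear $\tau$ from $T$ tasks at a further cost of order $1/\sqrt T$, and they
treat linear representations in \cite{denevi22}.

These results compare upper bounds within a chosen family of algorithms. They do
not say how well \emph{any} algorithm can do in a given environment. So they do
not settle how much side information is worth, or whether clustered environments
call for non-convex inner algorithms. We answer these questions, up to universal
constants, for convex tasks with sub-Gaussian noise.

The answer is an optimal transport functional, which goes back to Fernique's work
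on Gaussian processes. Liu \cite{liu} and van Handel \cite{vanhandel} recently
showed that it controls sub-Gaussian processes at a random index, and our upper
bound rests on their argument. Our main contribution is the converse: for each
law of the targets there are convex tasks on which no algorithm does better.
Earlier universality results for regularization concern a fixed \emph{set} of
comparators \cite{sridharan} or online regret \cite{foster}. Here the target must
be the exact minimizer of the risk, and it must have a prescribed distribution.

\paragraph{Contributions and organization}
Sec.~\ref{sec:setting} describes the setting. We then make three contributions.
First, in Sec.~\ref{sec:advantage}, we identify the optimal transfer risk and an
optimal regularizer for every law of side information and targets
(Thm.~\ref{thm:main}). Second, in Sec.~\ref{sec:algorithm}, we show how to learn a
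conditional regularizer from an arbitrary class, with a meta-level error that
decreases in both $T$ and $n$ (Thm.~\ref{thm:alg}). Third, in
Sec.~\ref{sec:bias}, we return to the setting of \cite{source} and determine, up
to a logarithm, the cost of learning any class of bias functions
(Thm.~\ref{thm:bias}). Sec.~\ref{sec:conclusion} concludes, and the longer proofs
are in the appendix.

\section{Conditional meta-learning with convex tasks}\label{sec:setting}

In this section we introduce the tasks, the environments and the inner algorithms.

\paragraph{Tasks and environments}
A task $\mu$ is a distribution over convex functions $f:\R^d\to\R$. A training set
is a sample $Z=(f_1,\dots,f_n)\sim\mu^n$. The expected and empirical risks are
$\cR_\mu=\E_{f\sim\mu}f$ and $\cR_Z=\frac1n\sum_i f_i$. An environment $\rho$ is the
law of a triple $(\mu,s,w_\mu)$, where the side information $s$ lies in a standard
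Borel space $\Ss$ and the target $w_\mu$ is a minimizer of $\cR_\mu$. As in
\cite{source}, $Z$ is independent of $(s,w_\mu)$ given $\mu$. An inner algorithm is
any, possibly randomized, map $A(s,Z)\in\R^d$. Its transfer risk and the ideal risk
are
\[
\ee_\rho(A)=\E\,\cR_\mu(A(s,Z)),\qquad \ee_\rho^*=\E\,\cR_\mu(w_\mu).
\]
We call the law $P$ of $(s,w_\mu)$ the \emph{profile} of the environment. For
$\tau:\Ss\to\R^d$ we write $\Var_\rho(\tau)^2=\E\|w_\mu-\tau(s)\|^2$. Throughout,
$\E\|w_\mu\|^2$ and $\ee^*_\rho$ are finite, minimizers are selected measurably,
and $\gamma$ denotes a standard Gaussian vector in $\R^d$. We use two assumptions
on the tasks.

\begin{assumption}[Sub-Gaussian noise]\label{a:sg}
For every task $\mu$ and all $v,v'\in\R^d$, the variable $Y=f(v)-f(v')$ with
$f\sim\mu$ satisfies $\E\,e^{t(Y-\E Y)}\le e^{t^2L^2\|v-v'\|^2/2}$ for all $t\in\R$.
\end{assumption}

\begin{assumption}[The setting of \cite{source}]\label{a:lin}
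Each $f_i$ is given by an observed pair $(x_i,y_i)$ as
$f_i(w)=\ell(\ip{x_i}{w},y_i)$, where $\ell(\cdot,y)$ is convex and $L$-Lipschitz
and $\|x_i\|\le R$.
\end{assumption}

Asm.~\ref{a:lin} implies Asm.~\ref{a:sg} with constant $LR$. Asm.~\ref{a:sg} also
covers Lipschitz losses with isotropic sub-Gaussian inputs, whose norm is of order
$\sqrt d$, with a constant that does not depend on $d$.

\paragraph{Regularized inner algorithms}
A \emph{potential} is a function $\psi:\Ss\times\R^d\to\R$ that is convex in its
second argument and has $\psi(s,0)=0$. Its conjugate
$\psi^*(s,w)=\sup_g\{\ip gw-\psi(s,g)\}$ is a non-negative convex regularizer of
superlinear growth. We set
\begin{equation}\label{eq:inner}
A_\psi(s,Z)\in\argmin_{w\in\R^d}\ \cR_Z(w)+\psi^*(s,w),
\qquad \ee_\rho(\psi)=\ee_\rho(A_\psi).
\end{equation}
Biased regularization, $\psi^*(s,w)=\frac\lambda2\|w-\tau(s)\|^2$, corresponds to
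$\psi(s,g)=\ip{\tau(s)}{g}+\|g\|^2/(2\lambda)$.

The generalization error of \eqref{eq:inner} is governed by a \emph{noise vector}
$\xi$ with $\E\|\xi\|^2\le\nu^2$. With $C_0$ a universal constant,
$\kappa=C_0L/\sqrt n$, and $\varepsilon_i$ independent random signs, we take
\begin{equation}\label{eq:noise}
\xi=\kappa\gamma,\ \ \nu=\kappa\sqrt d\quad\text{(Asm.~\ref{a:sg})},
\qquad
\xi=\frac{2L}{n}\sum_{i=1}^n\varepsilon_ix_i,\ \ \nu=\frac{2LR}{\sqrt n}
\quad\text{(Asm.~\ref{a:lin})}.
\end{equation}
In \eqref{eq:noise}, $\gamma$ and the signs are independent of everything else.
Define
\begin{align}
\LL(\psi,s,Z)&=\min_w\big\{\cR_Z(w)+\psi^*(s,w)\big\}+\E\big[\psi(s,\xi)\mid s,Z\big],
\label{eq:surrogate}\\
\U_\rho(\psi)&=\E\,\psi^*(s,w_\mu)+\E\,\psi(s,\xi).\label{eq:U}
\end{align}
The next lemma follows from known comparison inequalities, see App.~\ref{app:noise}.

\begin{lemma}[Excess risk with a generic potential]\label{lem:generic}
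Under either assumption, for every potential $\psi$,
\[
\ee_\rho(\psi)\ \le\ \E\,\LL(\psi,s,Z)\ \le\ \ee^*_\rho+\U_\rho(\psi).
\]
\end{lemma}

\section{The optimal advantage of conditional meta-learning}\label{sec:advantage}

In this section we fix a profile $P$ and find the smallest excess risk that can be
guaranteed over the environments with that profile. The relevant quantity is
\begin{equation}\label{eq:W}
\W(P)=\max\big\{\E\ip{\gamma}{w}\ :\ (s,w)\sim P,\ \gamma\sim\cN(0,I),\
\gamma\text{ independent of }s\big\}.
\end{equation}
For each $s$, this is the quadratic optimal transport problem between $\cN(0,I)$
and the conditional law $P_s$ of the target. By Brenier's theorem \cite{brenier},
there is a potential $\psi_P$ such that $w=\nabla\psi_P(s,\gamma)$ has law $P_s$ and
attains the maximum. It can be chosen measurably in $s$ \cite{carlier}. The equality
case of the Fenchel--Young inequality gives
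\begin{equation}\label{eq:dual}
\W(P)=\E\,\psi_P^*(s,w)+\E\,\psi_P(s,\gamma).
\end{equation}

\begin{theorem}[Optimal transfer risk]\label{thm:main}
Let $d,n\ge1$ and let $P$ be any profile.
\begin{enumerate}
\item[(i)] Let $A(s,Z)$ minimize $\cR_Z+\kappa\,\psi_P^*(s,\cdot)$. In every
environment with profile $P$ satisfying Asm.~\ref{a:sg},
\[
\ee_\rho(A)-\ee_\rho^*\ \le\ C_0\,\frac{L\,\W(P)}{\sqrt n}.
\]
\item[(ii)] There is an environment with profile $P$ satisfying Asm.~\ref{a:sg}, in
which $w_\mu$ is the unique minimizer of $\cR_\mu$ and every inner algorithm $A$ has
\[
\ee_\rho(A)-\ee_\rho^*\ \ge\ \frac1{2000}\,\frac{L\,\W(P)}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithm in (i) is $A_\psi$ for $\psi(s,g)=\kappa\,\psi_P(s,g/\kappa)$. By
\eqref{eq:dual}, $\U_\rho(\psi)=\kappa\W(P)$, so (i) follows from
Lemma~\ref{lem:generic}. Part (ii) is proved in App.~\ref{app:lower}.
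\end{proof}

The algorithm in (ii) may know the environment. The lower bound therefore applies
to every meta-learner and every number of training tasks.

The idea behind (ii) is to use the optimal regularizer as a \emph{loss}. The risk
$\psi_P^*(s,\cdot)-\ip{\gamma}{\cdot}$ has a minimizer with law $P_s$. Its only
unknown parameter is $\gamma$, whose posterior under Gaussian noise is explicit,
however complicated $P_s$ is. This yields the second term of \eqref{eq:dual}. The
first term can be much larger. To obtain it, we flatten the loss below a level that
depends on the target. The level leaks information about $\gamma$. We bound the
effect of the leak by a functional of $\|w\|$ alone, and a second construction shows
that this functional is also a lower bound.

\paragraph{Conditional vs unconditional meta-learning}
Let $P_0$ be the law of $w_\mu$, viewed as a profile with no side information. In the
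environment that Thm.~\ref{thm:main}(ii) provides for $P_0$, we may draw $s$ from its
conditional law given $w_\mu$. The profile is then $P$, and the lower bound
$\W(P_0)$ still holds for algorithms that ignore $s$. Thus conditioning improves the
minimax excess risk by the factor $\W(P_0)/\W(P)$, up to universal constants. The
gain is limited by the mutual information $\mathrm{I}(w_\mu;s)$.

\begin{proposition}[Value of side information]\label{prop:info}
With $w_\rho=\E\,w_\mu$,
\[
0\ \le\ \W(P_0)-\W(P)\ \le\ \Var_\rho(w_\rho)\,\sqrt{2\,\mathrm{I}(w_\mu;s)}.
\]
\end{proposition}

\begin{proof}
The problem defining $\W(P_0)$ has fewer constraints, which gives the first
inequality. Let $(\gamma,w)$ attain $\W(P_0)$ and draw $s$ given $w$. Talagrand's
inequality \cite{talagrand} couples any law $Q$ to $\cN(0,I)$ with mean squared
distance at most $2\,\mathrm{KL}(Q\|\cN(0,I))$. Applied given $s$, it yields a standard
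Gaussian $\tilde\gamma$ independent of $s$ with
$\E\|\gamma-\tilde\gamma\|^2\le2\,\mathrm{I}(\gamma;s)\le2\,\mathrm{I}(w;s)$. Now write
$\W(P_0)=\E\ip{\tilde\gamma}{w}+\E\ip{\gamma-\tilde\gamma}{w-w_\rho}$ and apply the
Cauchy--Schwarz inequality.
\end{proof}

We illustrate the theorem with four examples. In the second and third we use that,
for independent vectors, the value of $\W$ for their sum lies between the maximum and
the sum of their individual values. This is immediate from \eqref{eq:W}.

\begin{example}[Gaussian targets]
If $P_s=\cN(\tau(s),\Sigma_s)$, then
$\psi_P(s,g)=\ip{\tau(s)}g+\frac12\ip{g}{\Sigma_s^{1/2}g}$ and
$\W(P)=\E\,\tr\,\Sigma_s^{1/2}$. For $\Sigma_s=\sigma^2I$ the optimal algorithm is the
conditional biased regularization of \cite{source}. For general $\Sigma_s$ it uses the
square root of the covariance, as in multi-task feature learning \cite{argyriou}.
\end{example}

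\begin{example}[Clusters of tasks]\label{ex:clusters}
Let $w_\mu=\theta_i+\sigma\gamma$, with $i$ uniform on $\{1,\dots,m\}$, $m\ge2$, and
orthogonal centroids of norm $D$. If $s$ is the cluster index, then $\W(P)=\sigma d$.
Without side information, $\W(P_0)\asymp\sigma d+D\sqrt{\log m}$. Indeed, for $\sigma=0$
the Brenier potential is $\max_i\ip{\theta_i}{g}$, and the optimal algorithm minimizes
the empirical risk over the convex hull of the centroids. The best value of
$\U_\rho/\kappa$ over quadratic potentials is instead the trace of the square root of
the covariance of $w_\mu$, which is $D(m-1)/\sqrt m$.
\end{example}

\begin{example}[Curve of tasks]
Let $w_\mu=h(s)+\sigma\gamma$, with $h(s)$ uniform on a circle of radius $a$, as in
\cite{source}. Then $\W(P)=\sigma d$ and $\W(P_0)\asymp\sigma d+a$. Under
Asm.~\ref{a:sg}, conditioning gains more than a constant factor if and only if
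$a\gg\sigma d$.
\end{example}

\begin{example}[An advantage with no variance gap]
Let $s$ be uniform on the unit sphere and $w_\mu=\pm s$ with a random sign. The
conditional mean is zero, so conditioning does not reduce the variance. Yet
$\W(P)=\sqrt{2/\pi}$, while $\W(P_0)=\E\|\gamma\|\asymp\sqrt d$.
\end{example}

\begin{remark}[Scope of the lower bound]
Thm.~\ref{thm:main} holds profile by profile, but it is a worst-case statement over
the losses allowed by Asm.~\ref{a:sg}. Smaller classes of tasks, such as those in
Asm.~\ref{a:lin}, can have smaller risk. For a fixed loss such as least squares,
convex penalties need not be Bayes optimal \cite{celentano}.
\end{remark}

\section{Conditional meta-learning algorithm}\label{sec:algorithm}

The profile is unknown in practice, and the targets are never observed. We now learn a
potential from $T$ independent pairs $(s_t,Z_t)$. Let $\Psi$ be any class of potentials
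that are $D$-Lipschitz in $g$. Equivalently, their regularizers are infinite outside the
ball of radius $D$. We measure the size of $\Psi$ by the normalized Rademacher complexity
\begin{equation}\label{eq:rad}
\rad_N(\Psi)=\sup_{(s_t,g_t)_{t=1}^N}\
\frac{\E\,\sup_{\psi\in\Psi}\sum_{t=1}^N\varepsilon_t\,\psi(s_t,g_t)}
{\big(N\sum_{t=1}^N\|g_t\|^2\big)^{1/2}},
\end{equation}
where the $g_t$ are not all zero.

\paragraph{The convex surrogate problem}
Our meta-loss is the function $\LL$ in \eqref{eq:surrogate}, which can be computed from
$(s,Z)$. Since $\cR_Z$ is finite, Fenchel duality gives
\begin{equation}\label{eq:fenchel}
\min_w\big\{\cR_Z(w)+\psi^*(s,w)\big\}=\max_g\big\{-\cR_Z^*(-g)-\psi(s,g)\big\}.
\end{equation}
Hence $\LL$ is convex in $\psi$. We assume access to a deterministic routine that
minimizes sums of such terms over $\Psi$.

\paragraph{The estimator}
Alg.~\ref{alg} calls this routine on random subsets of the tasks, averages the resulting
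potentials, and adds a small quadratic term. The averaging is Breiman's bagging
\cite{breiman}. Comparing the subsets that contain a data point with those that omit it
is a known device in its analysis \cite{soloff,montasser}. The quadratic term is
responsible for the factor $\nu$, of order $1/\sqrt n$, in the meta-level error.

\begin{algorithm}[t]
\caption{Meta-algorithm}\label{alg}
\begin{algorithmic}
\State {\bf Input} \ tasks $(s_t,Z_t)_{t=1}^T$, class $\Psi$, parameter $\eta>0$,
number of subsets $B$
\State {\bf For} \ $b=1$ to $B$
\State \qquad Draw a uniformly random subset $I_b\subseteq\{1,\dots,T\}$
\State \qquad Compute $\psi_{I_b}\in\argmin_{\psi\in\Psi}\sum_{t\in I_b}\LL(\psi,s_t,Z_t)$
\State {\bf Return} \
$\hat\psi(s,g)=\frac1B\sum_{b=1}^B\psi_{I_b}(s,g)+\frac\eta2\|g\|^2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Excess risk of the potential returned by Alg.~\ref{alg}]\label{thm:alg}
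Let Asm.~\ref{a:sg} or Asm.~\ref{a:lin} hold, with $\xi$ and $\nu$ as in
\eqref{eq:noise}. Let $r>0$ satisfy $r\ge\rad_{T+1}(\Psi)$, and run Alg.~\ref{alg} with
$\eta=2r/\nu$ and $B\ge D^2/r^2$. Then, for a new pair $(s,Z)$,
\[
\E\,\ee_\rho(\hat\psi)\ \le\ \E\,\LL(\hat\psi,s,Z)\ \le\
\ee^*_\rho+\inf_{\psi\in\Psi}\U_\rho(\psi)+5\,\nu\,r.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:generic}, it suffices to show that
$\E\,\LL(\hat\psi,s,Z)\le\E\,\LL(\psi,s,Z)+5\nu r$ for each fixed $\psi\in\Psi$. Let
$q(g)=\frac\eta2\|g\|^2$.

\emph{Averaging over all subsets.} Take $N=T+1$ independent tasks and condition on their
data. Write $\LL_t=\LL(\cdot,s_t,Z_t)=F_t+G_t$ for the two terms of \eqref{eq:surrogate},
and let $\xi_t$ be the noise vector of task $t$. Let $I$ be a uniformly random subset of
$\{1,\dots,N\}$, with $\varepsilon_t=1$ if $t\in I$ and $\varepsilon_t=-1$ otherwise. Any
function $H$ of $I$ satisfies
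\[
\E[H\mid t\in I]-\E[H\mid t\notin I]=2\,\E[\varepsilon_tH].
\]
Put $\bar\psi_t=\E[\psi_I\mid t\notin I]+q$. This is the output of the algorithm on the
other $T$ tasks when all subsets are averaged. Let $g_t$ attain the maximum in
\eqref{eq:fenchel} for $F_t(\bar\psi_t)$. It does not depend on $I$. Since
$F_t(\psi_I)\ge-\cR_{Z_t}^*(-g_t)-\psi_I(s_t,g_t)$, we obtain
\begin{align*}
F_t(\bar\psi_t)&\le\E[F_t(\psi_I)\mid t\in I]+2\,\E[\varepsilon_t\psi_I(s_t,g_t)]-q(g_t),\\
G_t(\bar\psi_t)&=\E[G_t(\psi_I)\mid t\in I]-2\,\E[\varepsilon_t\psi_I(s_t,\xi_t)]+\E\,q(\xi_t).
\end{align*}
By the optimality of $\psi_I$,
\[
\sum_{t=1}^N\E[\LL_t(\psi_I)\mid t\in I]=2\,\E\sum_{t\in I}\LL_t(\psi_I)
\le2\,\E\sum_{t\in I}\LL_t(\psi)=\sum_{t=1}^N\LL_t(\psi).
\]
Let $x^2=\frac1N\sum_t\|g_t\|^2$ and $y^2=\frac1N\sum_t\|\xi_t\|^2$. Averaging over $t$ and
applying \eqref{eq:rad} twice gives
\[
\frac1N\sum_{t=1}^N\LL_t(\bar\psi_t)\le\frac1N\sum_{t=1}^N\LL_t(\psi)
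+\Big(2rx-\frac\eta2x^2\Big)+\E\Big(2ry+\frac\eta2y^2\Big).
\]
The first bracket is at most $2r^2/\eta=\nu r$. Now take the expectation over the data. The
second bracket contributes at most $2r\nu+\eta\nu^2/2=3\nu r$. Each $\LL_t(\bar\psi_t)$ is
distributed as $\LL(\bar\psi,s,Z)$, where $\bar\psi=\bar\psi_N$. Hence
\[
\E\,\LL(\bar\psi,s,Z)\le\E\,\LL(\psi,s,Z)+4\nu r.
\]

\emph{Sampling $B$ subsets.} Fix all the data, and let $I$ now be a uniform subset of
$\{1,\dots,T\}$. The second term of $\LL$ is linear in the potential, so sampling does not
change its mean. Let $w$ minimize $\cR_Z+\bar\psi^*(s,\cdot)$. The conjugate of a sum of
finite convex functions is the infimal convolution of their conjugates, and the infimum is
attained. So there are vectors $w_I$, of norm at most $D$, with
\[
\bar\psi^*(s,w)=\E\,\psi_I^*(s,w_I)+\frac1{2\eta}\|w-\E\,w_I\|^2 .
\]
By the same formula,
$\hat\psi^*(s,w)\le\frac1B\sum_b\psi^*_{I_b}(s,w_{I_b})+\frac1{2\eta}\|w-\frac1B\sum_bw_{I_b}\|^2$.
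The mean of the right side is at most $\bar\psi^*(s,w)+D^2/(2\eta B)$, and
$D^2/(2\eta B)\le\nu r/4$.
\end{proof}

\paragraph{Proposed vs optimal regularizer}
If $\Psi$ contains the rescaled Brenier potential, Thm.~\ref{thm:alg} gives the optimal risk
of Thm.~\ref{thm:main} plus $5\nu r$. Letting the class grow with $T$ removes this condition.
The proof is in App.~\ref{app:universal}.

\begin{corollary}[One meta-algorithm for all profiles]\label{cor:universal}
Fix $\Ss,d,n,L$ and $D$. There are convex classes $\Psi_T$ and parameters for Alg.~\ref{alg}
such that, in every environment satisfying Asm.~\ref{a:sg} and $\|w_\mu\|\le D$,
\[
\limsup_{T\to\infty}\ \E\,\ee_\rho(\hat\psi)-\ee^*_\rho\ \le\ C_0\,\frac{L\,\W(P)}{\sqrt n}.
\]
\end{corollary}

Our bound on the number of tasks in this corollary is exponential in $d$. Smaller classes give
polynomial bounds. Suppose that each target is within distance $\sigma$ of one of $m$ unknown
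centroids of norm at most $D$, and let $\Psi$ consist of the potentials
$\max_{i\le m}\ip{\theta_i}g+\sigma\|g\|$ with $\|\theta_i\|\le D$. The Rademacher complexity of
a maximum of classes is at most the sum of their complexities, so $\rad_N(\Psi)\le mD/\sqrt N$.
Under Asm.~\ref{a:sg}, the excess risk is then at most
\[
\kappa\,\big(\sigma\sqrt d+D\sqrt{2\log m}+5mD\sqrt{d/T}\big).
\]

\paragraph{Proposed estimator vs multi-task learning}
Terms of order $1/\sqrt{nT}$ are familiar in multi-task learning, where the corresponding
bounds for a new task have $1/\sqrt T$ \cite{maurer}. A multi-task bound can be transferred to
a new task by retraining on all $T+1$ tasks whenever that task arrives \cite{aliakbarpour}.
Thm.~\ref{thm:alg} requires no retraining, since $\hat\psi$ is computed once.

\section{Arbitrary classes of conditioning functions}\label{sec:bias}

We now work under Asm.~\ref{a:lin} and replace the linear class of \cite{source} by any class
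$\T$ of functions $\tau:\Ss\to\R^d$ with $\|\tau(s)\|\le D$, for instance a class of neural
networks. Let $\rad_N(\T)$ be the complexity \eqref{eq:rad} of the potentials $\ip{\tau(s)}g$.

Pairs $(s_j,u_j)_{j\le m}$ with $\|u_j\|=1$ are \emph{$\delta$-shattered} if there are reals $c_j$
such that, for each $b\in\{\pm1\}^m$, some $\tau_b\in\T$ has
$b_j(\ip{u_j}{\tau_b(s_j)}-c_j)\ge\delta$ for all $j$. Let $\fat(\delta)$ be the supremum of such
$m$, and set
\[
\Gamma_T(\T)=\sup_{\delta>0}\ \delta\,\sqrt{\min\{\fat(\delta),T\}/T}.
\]

\begin{theorem}[The cost of learning the conditioning function]\label{thm:bias}
Let Asm.~\ref{a:lin} hold.
\begin{enumerate}
\item[(i)] Alg.~\ref{alg}, with a class and parameters that do not depend on the environment,
satisfies
\[
\E\,\ee_\rho(\hat\psi)-\ee^*_\rho\ \le\ \frac{2LR}{\sqrt n}
\Big(\Var_\rho(\tau)+5\,\rad_{T+1}(\T)+\frac{5D}{\sqrt T}\Big)
\]
for every $\tau\in\T$ such that $\|w_\mu-\tau(s)\|\le D$ almost surely.
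\item[(ii)] Let $\ell(p,y)=L|p-y|$ and $0\le\sigma\le D$. For every meta-learner that sees $T$
tasks, there are an environment and a $\tau\in\T$ with $\|w_\mu-\tau(s)\|\le\sigma$ almost surely
for which the expected excess risk is at least
\[
\frac{LR}{8\sqrt n}\,\max\big\{\sigma,\ \Gamma_T(\T)/2\big\}.
\]
\item[(iii)] For universal constants $C,C'$,
\[
\rad_{T+1}(\T)\le C\int_0^D\sqrt{\min\{\fat(\delta),T\}/T}\;d\delta
\le C'\,\Gamma_T(\T)\log(2T).
\]
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:bias}. The first term in (i) is the bound that \cite{source} obtains
when $\tau$ and its variance are both known. The last term is at most a multiple of $\Gamma_T(\T)$ as
soon as two functions in $\T$ differ by a constant fraction of $D$ at some point. In that case the
minimax rate is
\[
LR\,\big(\sigma+\rad_{T+1}(\T)\big)/\sqrt n,
\]
up to a factor $\log(2T)$ on the second term, in every dimension. By the integral in (iii), there is
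no logarithmic gap when $\fat(\delta)\asymp\delta^{-p}$ with $p\neq2$. Also, $\sqrt n$ times the
meta-level error can be made to vanish as $T\to\infty$, uniformly over environments, if and only if
$\fat(\delta)$ is finite for all $\delta>0$.

\begin{remark}[Fine-tuning]\label{rem:ft}
The regularizer in (i) is centered at an average $\bar\tau$ of functions in $\T$, and its radial shape
is learned. If a bound $\sigma\ge\Var_\rho(\tau)$ is known, then (i) holds with $\sigma$ in place of
$\Var_\rho(\tau)$ for ordinary biased regularization centered at $\bar\tau(s)$. It also holds for
averaged online gradient descent started at $\bar\tau(s)$. See App.~\ref{app:bias}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For convex tasks with sub-Gaussian noise, one transport functional of the profile determines the best
achievable excess risk up to constants, and a convex regularizer attains it. Such regularizers can be
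learned without observing the targets. Three questions remain open. Alg.~\ref{alg} is efficient only
given a minimization routine for $\Psi$, and we do not know which profiles admit a polynomial-time
method. A logarithm separates the bounds in Thm.~\ref{thm:bias}. Finally, as in \cite{source}, our
analysis does not allow the training set itself to serve as side information.

\appendix
\section*{Appendix}

App.~\ref{app:noise} proves Lemma~\ref{lem:generic}, and App.~\ref{app:lower} proves the lower bound in
Thm.~\ref{thm:main}. App.~\ref{app:universal} proves Cor.~\ref{cor:universal}. App.~\ref{app:bias} proves
the statements in Sec.~\ref{sec:bias}.

\section{Generalization error of the algorithm in (\ref{eq:inner})}\label{app:noise}

This section collects known arguments. Fix $\mu$ and $s$, and put $\Omega=\psi^*(s,\cdot)$ and
$X_v=\cR_\mu(v)-\cR_Z(v)$. We claim that
\begin{equation}\label{eq:offset}
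\E\,\sup_v\,\{X_v-\Omega(v)\}\le\E\,\psi(s,\xi).
\end{equation}
This implies the first inequality of Lemma~\ref{lem:generic}, because at $v=A_\psi(s,Z)$ we have
$\cR_\mu(v)=[\cR_Z(v)+\Omega(v)]+[X_v-\Omega(v)]$. The second follows by taking $w=w_\mu$ in
\eqref{eq:surrogate}.

\paragraph{Under Asm.~\ref{a:sg}}
Talagrand's comparison theorem \cite[Sec.~8.6]{vershynin} states the following. If a centered process on a
subset $V$ of a Euclidean space has increments as in Asm.~\ref{a:sg} with constant $K$, then its expected
supremum is at most $C_0K\,\E\sup_{v\in V}\ip\gamma v$. We add the offset $\Omega$ by the tensorization
argument of \cite{liu,vanhandel}.

Since $X$ is continuous and the graph of $\Omega$ is separable, monotone convergence lets us restrict $v$ to
a finite set $V$ on which $\Omega$ is finite. Let $\hat v$ be a maximizer in \eqref{eq:offset}, and let
$(X^i,\hat v_i)_{i\le N}$ be independent copies of $(X,\hat v)$. For $\delta>0$ put
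\[
V_N=\Big\{(v_1,\dots,v_N)\in V^N:\ \tfrac1N\textstyle\sum_i\Omega(v_i)\le\E\,\Omega(\hat v)+\delta\Big\}.
\]
The vector $(\hat v_i)_i$ lies in $V_N$ with probability tending to one, and the variables
$\frac1N\sum_i\max_{v\in V}|X^i_v|$ are uniformly integrable. The process $\sum_iX^i_{v_i}$ has sub-Gaussian
increments with constant $L/\sqrt n$. Therefore, as $N\to\infty$,
\begin{align*}
\E X_{\hat v}&\le\frac1N\,\E\sup_{V_N}\sum_iX^i_{v_i}+o(1)
\le\frac1N\,\E\sup_{V_N}\sum_i\ip{\kappa\gamma_i}{v_i}+o(1)\\
&\le\E\,\psi(s,\kappa\gamma)+\E\,\Omega(\hat v)+\delta+o(1),
\end{align*}
where the last step is the Fenchel--Young inequality. This proves \eqref{eq:offset}.

\paragraph{Under Asm.~\ref{a:lin}}
By symmetrization, the left side of \eqref{eq:offset} is at most
$\E\sup_v\{\frac2n\sum_i\varepsilon_if_i(v)-\Omega(v)\}$. The contraction inequality with an offset
\cite[Thm.~7]{meir} says that this can only increase when each $f_i$ is replaced by a function whose
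increments are at least as large in absolute value. Replacing $f_i$ by $L\ip{x_i}{\cdot}$ gives
\eqref{eq:offset}.\qed

\section{Proof of the lower bound in Thm.~\ref{thm:main}}\label{app:lower}

\subsection{Reduction to a Gaussian observation}

We construct the environment separately for each $s$ and then integrate over $s$. So let $P$ be a law on
$\R^d$, with Brenier potential $\psi$, and write $\Omega=\psi^*\ge0$ and $\W=\W(P)$. Translation does not
change $\W$, so we assume that $P$ has mean zero.

An \emph{instance} is a random triple $(\varphi,y,w)$, where $\varphi:\R^d\to\R$ is convex, $y\in\R^d$, and
$w\sim P$ is the unique minimizer of $\varphi-\ip y\cdot$. A learner observes $\varphi$ and $O=y+\gamma'$,
with $\gamma'$ an independent standard Gaussian. It outputs $v$ and pays
\[
\varphi(v)-\ip yv-\varphi(w)+\ip yw .
\]
The \emph{Bayes risk} of the instance is the infimum of the expected payment. Giving the learner more
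information cannot increase it. In particular, the Bayes risk of a mixture of instances is at least the
average of their Bayes risks.

An instance defines an environment, in which a task generates the functions
\[
f_i(v)=\frac L{\sqrt n}\,\varphi(v)-L\ip{x_i}v,\qquad x_i\sim\cN(y/\sqrt n,\,I).
\]
Asm.~\ref{a:sg} holds, and $\cR_\mu=\frac L{\sqrt n}(\varphi-\ip y\cdot)$. Given $\varphi$, the statistic
$n^{-1/2}\sum_ix_i\sim\cN(y,I)$ is sufficient for $y$. Hence every algorithm has excess risk at least
$L/\sqrt n$ times the Bayes risk. It remains to find an instance with Bayes risk at least $\W/2000$.

For a random variable $X\ge0$, let $x_0=0$ and let $x_k$ be its quantile of order $1-2^{-k}$. Breaking ties
at random, we obtain a random integer $k\ge1$ with
\[
\Prob(k=i)=2^{-i},\qquad x_{k-1}\le X\le x_k .
\]
We call $k$ the \emph{dyadic index} of $X$. Let $j$ be the dyadic index of $\|w\|$ for $w\sim P$, let $r_j$ be
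the corresponding quantiles, and set
\[
\Lambda=\sum_{j\ge1}2^{-j}\sqrt j\;r_j .
\]
This is finite because $P$ has a second moment. We prove two lemmas.

\begin{lemma}\label{lem:radial}
There is an instance with Bayes risk at least $\Lambda/100$.
\end{lemma}

\begin{lemma}\label{lem:transport}
There is an instance with Bayes risk at least $\W/7-\frac94\Lambda$.
\end{lemma}

Mixing these instances with weights $225/226$ and $1/226$ cancels the terms in $\Lambda$. The Bayes risk of
the mixture is at least $\W/1582$, which proves Thm.~\ref{thm:main}(ii).

\subsection{Proof of Lemma~\ref{lem:radial}}

Draw an integer $i\ge1$ with probability $\pi_i=(\sqrt2-1)2^{-i/2}$. Draw $w^+$ from $P$ conditioned on $j=i$,
and draw $w^-\sim P$ independently. Let the target be $w^+$ with probability $\alpha_i=2^{-i/2}/2$, and $w^-$
otherwise. We have $\pi_i\alpha_i=c\,2^{-i}$ with $c=(\sqrt2-1)/2$, so the target has law $cP+(1-c)P=P$.

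Put $\Delta=\|w^+-w^-\|$ and $a=\sqrt{i\log2}$. If $\Delta=0$, take $\varphi=\|\cdot-w^-\|^2$ and $y=0$.
Otherwise put $u=(w^+-w^-)/\Delta$ and
\[
\varphi(v)=\frac a{2\Delta}\|v-w^-\|^2,\qquad
y=\begin{cases}a\,u&\text{if the target is }w^+,\\0&\text{if the target is }w^-.\end{cases}
\]
The payments in the two cases are $\frac a{2\Delta}\|v-w^\pm\|^2$. So the target is the unique minimizer, and
the two payments sum to at least $a\Delta/4$ for every $v$.

Reveal $(i,w^+,w^-)$ to the learner, and let $p_\pm$ be the two densities of $O$. On the half-space
$\ip Ou\le a$ we have
\[
p_+/p_-\le e^{a^2/2}=2^{i/2}\le(1-\alpha_i)/\alpha_i .
\]
This half-space has probability $1/2$ under $p_+$. Hence
$\int\min\{\alpha_ip_+,(1-\alpha_i)p_-\}\ge\alpha_i/2$, and the conditional Bayes risk is at least
$\alpha_ia\Delta/8$. Since $\E\,w^-=0$, Jensen's inequality gives
$\E[\Delta\mid i]\ge\E[\|w^+\|\mid i]\ge r_{i-1}$. The Bayes risk is therefore at least
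\[
\frac{c\sqrt{\log2}}8\sum_{i\ge1}2^{-i}\sqrt i\;r_{i-1}\ \ge\ \frac{c\sqrt{\log2}}{16}\,\Lambda
\ \ge\ \frac\Lambda{100}.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:transport}}

\paragraph{The instance}
Let $y=\gamma$ and $w=\nabla\psi(\gamma)$. Let $j,k,l$ be the dyadic indices of $\|w\|$, $\Omega(w)$ and
$\|\gamma\|$, with quantiles $r_j$, $t_k$ and $M_l$. Put $J=(j,k,l)$ and $t=t_{k-1}$. Define
\[
\chi_J(g)=\sup_{\|v\|\le r_j}\big\{\ip gv-(\Omega(v)-t)_+\big\},\qquad
\varphi_J(v)=\max_{\|g\|\le M_l}\big\{\ip gv-\chi_J(g)\big\}.
\]
For each value of $J$ of positive probability, both functions are finite and convex, and
$\varphi_J^*=\chi_J$ on the ball of radius $M_l$. We take $\varphi=\varphi_J$.

Since $(\Omega-t)_+\ge\Omega-t$, we have $\chi_J\le\psi+t$. On the other hand, $\|w\|\le r_j$ and
$\Omega(w)\ge t$. Taking $v=w$ in the definition of $\chi_J$ therefore shows that
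\begin{equation}\label{eq:opt}
\chi_J(\gamma)=\ip\gamma w-\Omega(w)+t=\psi(\gamma)+t .
\end{equation}
Almost surely, $\psi$ is differentiable at $\gamma$ and $\|\gamma\|<M_l$. The minimizers of
$\varphi_J-\ip\gamma\cdot$ then form the non-empty set
$\partial\chi_J(\gamma)\subseteq\partial\psi(\gamma)=\{w\}$. So this is an instance, and its optimal value is
$-\chi_J(\gamma)$.

\paragraph{The value reached by the learner}
Reveal $J$. The vectors $U=(\gamma+\gamma')/\sqrt2$ and $V=(\gamma-\gamma')/\sqrt2$ are independent standard
Gaussians, and the learner knows only $(U,J)$. The posterior mean of $\gamma$ is
\[
\bar g=(U+h)/\sqrt2,\qquad h=\E[V\mid U,J],
\]
and $\|\bar g\|\le M_l$. Any output $v$ has conditional expected value
$\varphi_J(v)-\ip{\bar g}v\ge-\chi_J(\bar g)$. Using $(\Omega-t)_+\ge(\Omega-t)/\sqrt2$ in the definition of
$\chi_J$, we get
\[
\chi_J(\bar g)\le\frac1{\sqrt2}\big(\psi(U)+t+r_j\|h\|\big).
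\]
Together with \eqref{eq:opt} and $\E\,\psi(U)=\E\,\psi(\gamma)$, this shows that the Bayes risk is at least
\begin{equation}\label{eq:bayes}
\Big(1-\frac1{\sqrt2}\Big)\big(\E\,\psi(\gamma)+\E\,t\big)-\frac1{\sqrt2}\,\E\big[r_j\|h\|\big].
\end{equation}
We have $\E\,t=\frac12\sum_{k\ge1}2^{-k}t_k\ge\frac12\E\,\Omega(w)$, and $\E\,\psi(\gamma)\ge\psi(0)=0$. By
\eqref{eq:dual}, the first term of \eqref{eq:bayes} is at least $\frac12(1-1/\sqrt2)\,\W\ge\W/7$.

\paragraph{The information leaked by $J$}
Let $E$ be an event of probability $p$, let $e$ be a unit vector and let $z>0$. Jensen's inequality gives
$\exp(z\,\E[\ip Ve\mid E])\le e^{z^2/2}/p$. Optimizing over $z$ and $e$ yields
$\|\E[V\mid E]\|^2\le2\log(1/p)$. We apply this conditionally on $U$. Writing $p(\cdot\mid U)$ and $p(\cdot)$
for the conditional and marginal laws of $J$,
\[
\E\big[\|h\|^2\mid j\big]\le2\,\E\Big[\log\frac1{p(J\mid U)}\,\Big|\,j\Big]
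\le2\,\E\Big[\log\frac1{p(J)}\,\Big|\,j\Big]\le2\log2\cdot\big(j+\E[k+l\mid j]\big).
\]
The second inequality holds because, given $J$, the mean of $\log(p(J\mid U)/p(J))$ is a Kullback--Leibler
divergence. The third bounds the entropy of $(k,l)$ given $j$ by its cross-entropy with the law $2^{-k-l}$.

For each $i$ we have $\E[k\mid j=i]\le i+2^i\,\E(k-i)_+=i+2$, and the same holds for $l$. Hence
$\E[\|h\|^2\mid j]\le2(3j+4)\log2\le10j$. The term subtracted in \eqref{eq:bayes} is thus at most
$\sqrt5\,\Lambda\le\frac94\Lambda$.\qed

\section{Proof of Cor.~\ref{cor:universal}}\label{app:universal}

Take nested finite partitions of $\Ss$ that generate its $\sigma$-algebra, the $k$-th having $K_k$ cells. Let
$\Psi^{(k)}$ be the convex class of all $D$-Lipschitz potentials that depend on $s$ only through its cell.

We first bound its complexity. The class is invariant under $\psi\mapsto\psi(\cdot,z\,\cdot)/z$ for $z>0$, so
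we may assume $\sum_t\|g_t\|^2=N$ in \eqref{eq:rad}. For $\delta\in(0,1)$, take a $\delta$-net of the ball of
radius $1/\delta$ with at most $(3/\delta^2)^d$ points. Replace each $g_t$ in this ball by a nearest net point
$\tilde g_t$, and each other $g_t$ by $\tilde g_t=0$. This changes the sum by at most $2D\delta N$, and
$\sum_t\|\tilde g_t\|^2\le4N$. Now group the indices by cell and net point. Using
$|\psi(s,g)|\le D\|g\|$ and the Cauchy--Schwarz inequality,
\[
\rad_N(\Psi^{(k)})\le2D\delta+2D\sqrt{K_k(3/\delta^2)^d/N}.
\]
So we can let $k_T\to\infty$ slowly enough that $\Psi_T=\Psi^{(k_T)}$ has $\rad_{T+1}(\Psi_T)\to0$.

Let $P^{(k)}$ be the profile in which $s$ is replaced by its cell. The gradient of its Brenier potential has
norm at most $D$ almost everywhere. Hence the rescaled potential lies in $\Psi^{(k)}$, and
$\inf_{\Psi^{(k)}}\U_\rho\le\kappa\W(P^{(k)})$. By martingale convergence, the law of $w_\mu$ given the cell of
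$s$ converges weakly to $P_s$ almost surely. These laws are supported on a fixed ball, so they also converge in
the quadratic Wasserstein distance. By the Cauchy--Schwarz inequality, $\W$ is $\sqrt d$-Lipschitz in this
distance. Bounded convergence gives $\W(P^{(k)})\to\W(P)$, and Thm.~\ref{thm:alg} completes the proof.\qed

\section{Proofs of the statements in Sec.~\ref{sec:bias}}\label{app:bias}

\subsection{Proof of Thm.~\ref{thm:bias}(i) and Rem.~\ref{rem:ft}}

For $\beta\in(0,\infty]$ let $H_\beta(x)=\max_{0\le a\le D}\{ax-a^2/(2\beta)\}$, and let $H_0=0$. Let $\Psi$
consist of the $2D$-Lipschitz potentials
\[
\psi_{\tau,\beta}(s,g)=\ip{\tau(s)}g+H_\beta(\|g\|),\qquad\tau\in\T,\quad\beta\in[0,\infty].
\]
The regularizer equals $\|w-\tau(s)\|^2/(2\beta)$ when $\|w-\tau(s)\|\le D$. Also,
$H_\beta(x)\le\beta x^2/2$ and $\E[\xi\mid s,Z]=0$. So, for $\tau$ as in the statement,
\begin{equation}\label{eq:beta}
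\U_\rho(\psi_{\tau,\beta})=\frac{\Var_\rho(\tau)^2}{2\beta}+\E\,H_\beta(\|\xi\|)
\le\frac{\Var_\rho(\tau)^2}{2\beta}+\frac{\beta\nu^2}2 .
\end{equation}
The infimum of the right side over $\beta$ is $\nu\,\Var_\rho(\tau)$.

The vectors $a(\beta)=(H_\beta(\|g_t\|))_{t\le N}$ have non-negative coordinates that are non-decreasing in
$\beta$. Hence $\|a(\beta)-a(\beta')\|^2\le\big|\|a(\beta)\|^2-\|a(\beta')\|^2\big|$. By the Sudakov--Fernique
inequality, their Gaussian width is at most the expected maximum of a Brownian motion up to time
$D^2\sum_t\|g_t\|^2$. This maximum equals $\sqrt{2/\pi}\,D(\sum_t\|g_t\|^2)^{1/2}$. Rademacher averages are at
most $\sqrt{\pi/2}$ times Gaussian ones, so $\rad_N(\Psi)\le\rad_N(\T)+D/\sqrt N$. Part (i) follows from
Thm.~\ref{thm:alg} with $r=\rad_{T+1}(\T)+D/\sqrt T$ and $B=4T$.

For Rem.~\ref{rem:ft}, fix $\beta=\sigma/\nu$. The output is then
$\hat\psi=\ip{\bar\tau(s)}g+H_\beta(\|g\|)+\eta\|g\|^2/2$. Replace $H_\beta(\|g\|)$ by $\beta\|g\|^2/2$. This
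gives biased regularization with $\lambda=1/(\beta+\eta)$. The first term of $\LL$ does not increase. The mean
of the second increases by at most $\beta\nu^2/2-\E\,H_\beta(\|\xi\|)$, which is the slack in \eqref{eq:beta}.
So the bound is preserved. Finally, online gradient descent from $\bar\tau(s)$ with step $1/(\lambda n)$ has
average regret against any $w$ at most
\[
\frac\lambda2\|w-\bar\tau(s)\|^2+\frac{L^2}{2\lambda n^2}\sum_i\|x_i\|^2
\ \le\ \frac\lambda2\|w-\bar\tau(s)\|^2+\frac{\E[\|\xi\|^2\mid Z]}{2\lambda}.
\]
By online-to-batch conversion, the transfer risk of its average iterate is at most the same expected
meta-loss.\qed

\subsection{Proof of Thm.~\ref{thm:bias}(ii)}

By scaling, let $L=R=1$. Take a unit vector $u$, a center $c$, a margin $\delta>0$, a sign $b$ and
$\beta\le1/4$. Define a task with input $x=u$ and a label that takes the values
\[
c-\delta,\quad c+\delta,\quad Y,\quad-Y\qquad\text{with probabilities}\qquad
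\frac\beta2,\quad\frac\beta2,\quad\frac{1-\beta+\beta b}2,\quad\frac{1-\beta-\beta b}2,
\]
where $Y=3D$. Below we always have $|c|+\delta\le2D$. As a function of $p=\ip uw$, the risk has slope
$-\beta b$ on $[c-\delta,c+\delta]$. It is minimized on $[c+\delta,Y]$ if $b=1$ and on $[-Y,c-\delta]$ if
$b=-1$. Hence, for every $w$, the excess risks for the two signs sum to at least $2\beta\delta$.

The Kullback--Leibler divergence between the two label laws is $\beta\log\frac1{1-2\beta}\le4\beta^2$. Suppose
that $b$ is uniform and that the divergence between the laws of all the observations under $b=\pm1$ is at most
$1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The expected excess risk is
then at least $\beta\delta/2$.

For the term $\sigma>0$, fix $\tau\in\T$, $s$ and $u$. Take $c=\ip u{\tau(s)}$, $\delta=\sigma$ and
$\beta=1/(4\sqrt n)$. Draw $b$ afresh for each task, with target $\tau(s)+b\sigma u$. The training tasks carry
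no information about the new sign, and the divergence is at most $1/4$. The excess risk is at least
$\sigma/(8\sqrt n)$.

For the other term, suppose $\Gamma_T(\T)>0$. Take $m\le T$ pairs that are $\delta$-shattered, with
$\delta\sqrt{m/T}\ge\Gamma_T(\T)/2$, and let $\beta=\frac14\sqrt{m/(nT)}$. For $b\in\{\pm1\}^m$, the environment
$\rho_b$ draws $j$ uniformly. It returns the side information $s_j$, the task with parameters
$(u_j,c_j,\delta,b_j)$, and the target $\tau_b(s_j)$, which minimizes the risk of that task.

Let $b$ be uniform. Condition on the index $j$ of the new task and on all the signs except $b_j$. The expected
number of observed labels with index $j$ is $n(1+T/m)\le2nT/m$. So the divergence is at most
$8\beta^2nT/m=1/2$. The excess risk averaged over $b$, and hence the excess risk for some $b$, is at least
$\delta\sqrt{m/T}/(8\sqrt n)$.\qed

\subsection{Proof of Thm.~\ref{thm:bias}(iii)}

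We use the following bound of Rudelson and Vershynin \cite{rv}. For a class of real functions on $k$ points,
with shattering dimension $v(\delta)\le k$, the expected supremum of the Rademacher sum is at most a universal
constant times $\sqrt k\int_0^\infty\sqrt{v(\delta)}\,d\delta$.

Let $N=T+1$ and normalize so that $\sum_t\|g_t\|^2=N$. Replace each pair $(s_t,g_t)$ with $g_t\ne0$ by
$k_t=\lceil\|g_t\|^2\rceil$ copies of $(s_t,g_t/\|g_t\|)$, with independent signs. A sum of $k_t$ signs has
expected modulus at least $\sqrt{k_t/2}\ge\|g_t\|/\sqrt2$. By Jensen's inequality and the contraction principle,
the numerator of \eqref{eq:rad} is at most $\sqrt2$ times the expected supremum for the new pairs. There are at
most $2N\le4T$ of these pairs, and $\fat(\delta)=0$ for $\delta>D$. This gives the first inequality.

Write $\Gamma=\Gamma_T(\T)$. The integrand is at most $\min\{1,\Gamma/\delta\}$, and it vanishes for
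$\delta>\Gamma\sqrt T$. The integral is therefore at most $\Gamma\,(1+\frac12\log T)$.\qed

\end{document}
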